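# On Exact Weight Sharing in Multilevel Wasserstein Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Wasserstein means summarizes each of $m$ groups of data by a measure with $k$ atoms, and pulls these local measures toward global means through a quadratic penalty of strength $\lambda$. The penalty does not in general make groups share atoms. We show that it makes them share *weights*, exactly and at finite $\lambda$. If $\lambda\ge m^3+2m^2$, then for all data, all $k$ and all dimensions, the local measures in a global cluster have the same weights as their global mean. The global mean then has at most $k$ atoms. With one global cluster, the threshold is $m^3+O(m^2)$, and we find its exact value on the line and for two groups. Below that value the global mean can be forced to have $m(k-1)+1$ atoms. For groups with similar distributions the sharp threshold drops to $2m$, and it drops to zero if the common distribution has connected support.

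## 1 Introduction

Grouped data, such as words in documents or regions in images, can be clustered within each group and across groups. One reason for doing both at once is that similar groups can then inform each other. In Bayesian models the prior specifies what the groups have in common. They share atoms under the hierarchical Dirichlet process (Teh et al., 2006), and entire mixing measures under the nested Dirichlet process (Rodríguez et al., 2008).

Ho et al. (2017) and Huynh et al. (2019) introduced an optimization-based alternative, multilevel Wasserstein means (MWM). They observed in examples with one atom per group that its local measures do not share atoms, and proposed a constrained variant that enforces such sharing. They also needed to bound the size of the global means. The theorem of Anderes et al. (2016) allows $N(k-1)+1$ atoms for a cluster of $N$ groups. Since this is too many in practice, their implementation imposes a cap, for example ten atoms.

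We ask whether unconstrained MWM makes its local measures share anything. A quadratic penalty usually shrinks differences without removing them, and this is what happens to the atoms. The weights, which play no role in one-atom examples, turn out to coincide exactly. When they do, a global mean has at most $k$ atoms, however many groups it represents.

Later work on multilevel clustering has changed the transport cost (Ho et al., 2019; Le et al., 2019). A separate literature treats sparsity of a barycenter as a constraint, and studies its computational complexity (Borgwardt and Patterson, 2019), its sample complexity (Portales et al., 2025) and its approximation through fair $k$-means (Song et al., 2024; Cheng et al., 2026). Here the global means are unconstrained, and sparsity is a property of the minimizers. To our knowledge, the bound of Anderes et al. (2016) was the best available for MWM.

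The closest mechanism is the fusion of coefficients by an $\ell_1$ penalty, as in the fused lasso (Tibshirani et al., 2005) and convex clustering (Hocking et al., 2011). Those problems are convex, and their fusion thresholds depend on the data. MWM is not convex, and our main threshold depends only on the number of groups.

Our contributions are: *(i)* a penalty level above which every minimizer shares weights, for arbitrary data; *(ii)* a lower bound that matches it to leading order; *(iii)* the exact threshold on the line and for two groups, where the worst-case number of atoms falls directly from $N(k-1)+1$ to $k$; *(iv)* much smaller thresholds for similar groups, and almost sure weight sharing in large samples.

Section 2 fixes notation. Section 3 treats arbitrary data, Section 4 treats similar groups, and Section 5 concludes. The proofs are in the appendices.

## 2 Background

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment, and let $\mathcal O_k$ be the set of those with at most $k$ support points. The Euclidean norm is $|\cdot|$.

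**Wasserstein distance and barycenter:** The quantity $W_2^2(G,H)$ is the least value of $\mathbb E|g-y|^2$ over random variables $g\sim G$ and $y\sim H$. On the line it is attained by the two quantile functions on $(0,1)$. A barycenter of $G_1,\dots,G_N$ is a minimizer of $\sum_jW_2^2(G_j,\cdot)$ (Agueh and Carlier, 2011). If all $G_j\in\mathcal O_k$, some barycenter has at most $N(k-1)+1$ atoms (Anderes et al., 2016).

**Optimal quantizers:** An optimal quantizer of $P\in\mathcal P_2$ is a minimizer of $W_2(\cdot,P)$ over $\mathcal O_k$. We use a standard fact (Pollard, 1982; Graf and Luschgy, 2000, Section 4). If $P$ has at least $k$ support points, then each optimal quantizer has exactly $k$ atoms, and every minimizing sequence has a subsequence converging in $W_2$ to an optimal quantizer.

**Multilevel Wasserstein means:** Let $P_1,\dots,P_m\in\mathcal P_2$. In applications these are the empirical measures of the groups. We allow $k$ local clusters in every group and $M$ global clusters, and put
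$$\alpha=\lambda/m>0 .$$
MWM, in the simplified form derived by Huynh et al. (2019), is the problem
$$\min_{G_j\in\mathcal O_k,\ H_i\in\mathcal P_2}\ \sum_{j=1}^m\Big\{W_2^2(G_j,P_j)+\alpha\min_{1\le i\le M}W_2^2(G_j,H_i)\Big\}.\tag{1}$$
Given a minimizer, assign each group to a nearest $H_i$, breaking ties arbitrarily. The nonempty classes are the *global clusters*. If a global cluster consists of groups $1,\dots,N$ and has mean $H$, then $(G_1,\dots,G_N,H)$ minimizes
$$F=\sum_{j=1}^N\big\{W_2^2(G_j,P_j)+\alpha W_2^2(G_j,H)\big\}\tag{2}$$
over $\mathcal O_k^N\times\mathcal P_2$, since any improvement of (2) would improve (1). It therefore suffices to study (2).

## 3 Weight sharing for arbitrary data

We say that $(G_1,\dots,G_N,H)$ *shares weights* if, for some $r\le k$ and $w_1,\dots,w_r>0$,
$$H=\sum_{a=1}^r w_a\delta_{h_a},\qquad G_j=\sum_{a=1}^r w_a\delta_{\theta_{ja}}\quad(1\le j\le N),$$
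where the $r$ atoms of each measure are distinct and $h_a\mapsto\theta_{ja}$ is an optimal transport map from $H$ to $G_j$.

### 3.1 Two special cases

The following simplified calculations motivate the theorems.

**Example 1.** Between discrete measures with separated atoms, $W_2^2$ is quadratic in small displacements of the atoms but linear in differences of the weights. This is familiar from mixture models (Nguyen, 2013). Take $N=k=2$ and $P_j=(1-t_j)\delta_0+t_j\delta_1$, and keep the atoms of $G_j$ at $0$ and $1$, with mass $s_j$ at $1$. After minimizing over $H$, the objective is
$$|s_1-t_1|+|s_2-t_2|+\tfrac{\alpha}{2}|s_1-s_2| .$$
Its minimizers satisfy $s_1=s_2$ once $\alpha>2$.

**Example 2.** Suppose each group is described by $k-1$ features of its own, all $N(k-1)$ features being orthonormal. Suppose also that each local measure can express any $k-1$ features. Put $\beta=\alpha/N$. A feature expressed by its owner and by $r-1$ other groups lowers the objective by
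$$\gamma_r=\frac1{1+\alpha}\Big(1+\frac{\beta}{1+\beta(N-r)}\Big).\tag{3}$$
If every group keeps its own features, the total gain is $N(k-1)\gamma_1$. If all agree on the same features, it is $(k-1)\gamma_N$. For $N\ge2$ these gains are equal when $\alpha^2=N^2(1+\alpha)$, that is, at
$$\alpha_N=\frac{N^2+N\sqrt{N^2+4}}2\in(N^2,\,N^2+1).$$

### 3.2 The threshold

Example 2 turns out to be the worst case, up to a lower-order term.

**Theorem 3.1.** *Let $d,k,N\ge1$ and $P_1,\dots,P_N\in\mathcal P_2$. Every minimizer of (2) shares weights in each of the following cases:*

*(i) $\alpha\ge N(N+2)$;*

*(ii) $\alpha>\alpha_N$, and either $d=1$ or $N=2$.*

**Theorem 3.2.** *Let $d\ge1$, $k,N\ge2$ and $0<\alpha<\alpha_N$. There are empirical measures $P_1,\dots,P_N$ such that $H$ has exactly $N(k-1)+1$ atoms at every minimizer of (2).*

Both theorems are proved in Appendix B. In terms of (1), the condition $\lambda\ge m^3+2m^2$ forces every global cluster to share weights, for any $M$. When $M=1$ and $k,m\ge2$, no $\lambda\le m^3$ does so for all data.

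**High level idea:** Example 1 does not explain Theorem 3.1, because atoms may be arbitrarily close or arbitrarily light, and there is no matching between them to begin with. We instead compare a minimizer with solutions in which all groups adopt the local labels of one randomly chosen group. Using one input as a reference is a known way to approximate barycenters (von Lindheim, 2022). Here the comparison must lose nothing.

On the line this works because monotone functions are positively correlated. In higher dimensions the contributions of different groups can cancel. We then let the chosen group keep all its local clusters, while the other groups merge theirs at random. The law of the merging is chosen so that its mean is expressed by the same resolvent that gives the optimal value of (2).

**Remark:** (i) Whenever weights are shared, capping the global means at any number of atoms that is at least $k$ loses nothing.

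(ii) The local measures themselves do not fuse. By (5) below, the means of $G_j$ and $G_l$ differ by $1/(1+\alpha)$ times the difference of the means of $P_j$ and $P_l$.

(iii) Under weight sharing, MWM has a simple description. Split each $P_j$ into at most $k$ parts, with masses $w_a$ that do not depend on $j$. Let $\nu_{ja}$ be the centroids of the parts. Lemma A.1 gives
$$h_a=\frac1N\sum_j\nu_{ja},\qquad \theta_{ja}=\frac{\nu_{ja}+\alpha h_a}{1+\alpha}.$$
The splitting minimizes the sum of squares about the $\nu_{ja}$ plus $\alpha$ times the sum of squares about the $h_a$. The latter sum is the fair $k$-means cost that describes $k$-sparse barycenters (Song et al., 2024).

## 4 Weight sharing for similar groups

The data in Theorem 3.2 place very dissimilar groups in one global cluster. A homogeneous cluster needs a much weaker penalty.

**Theorem 4.1.** *Let $P\in\mathcal P_2$ have at least $k$ support points. Assume that either*

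*(i) $\alpha>2$, or*

*(ii) $\alpha>0$ and the support of $P$ is connected.*

*Then there is $\varepsilon=\varepsilon(P,k,\alpha)>0$, independent of $N$, such that every minimizer of (2) shares weights whenever $\max_jW_2(P_j,P)\le\varepsilon$. The constant $2$ in (i) cannot be lowered.*

Now fix $m$ and $\lambda$. Let $P_j$ be the empirical measure of the first $n_j$ terms of an i.i.d. sequence with law $P^j\in\mathcal P_2$.

**Theorem 4.2.** *Assume that there are at most $M$ distinct laws among $P^1,\dots,P^m$, that each has at least $k$ support points, and that distinct laws have no optimal quantizer in common. Assume also that $\lambda>2m$, or that $\lambda>0$ and all the supports are connected. Then almost surely, once $\min_jn_j$ is large enough, every global cluster of every minimizer of (1) shares weights.*

The proofs are in Appendix B.

**Remark:** The conclusion is an exact equality at finite sample sizes. Suppose that $k\ge2$ and that two groups in a global cluster have coprime sizes $n_j$ and $n_l$. A common weight in $(0,1)$ cannot be a multiple of both $1/n_j$ and $1/n_l$. The optimal solution must therefore split some observation between local clusters.

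## 5 Conclusion

The quadratic penalty of MWM ties the weights within a global cluster while leaving each group its own atoms. For arbitrary data this requires $\lambda\sim m^3$. For sufficiently similar groups $\lambda>2m$ is enough, and any $\lambda>0$ is enough under connected support.

For $d\ge2$ and $N\ge3$ we have not determined the exact threshold. We have located it between $\alpha_N$ and $N^2+2N$, and we conjecture that it equals $\alpha_N$. Our results concern global minimizers of the unregularized objective with a common $k$. They make no claim about the entropic objective or about local minima found by alternating algorithms.

## Appendix A. Labelings and conditional expectations

Throughout, $\beta=\alpha/N$ and $\eta=\beta/(1+\beta)$.

A *labeling* is a family of random variables $(X_j,A_j)_{j\le N}$ on one probability space, with $X_j\sim P_j$ and $A_j\in\{1,\dots,k\}$. Let $\mathcal H$ be the finite-dimensional space of $\mathbb R^d$-valued functions of $(A_1,\dots,A_N)$, with $\langle f,g\rangle=\mathbb E[f\cdot g]$ and norm $\|\cdot\|$. Let $\Pi_j$ be conditional expectation given $A_j$, and define
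$$Q_j=I-\Pi_j,\qquad T=\frac1N\sum_j\Pi_j,\qquad L=I-T,\qquad R=(I+\alpha L)^{-1}.$$
The operators $T,L,R$ commute, are self-adjoint, and have spectrum in $[0,1]$. They satisfy $I-R=\alpha LR$. Finally, put
$$\mu_j=\mathbb E[X_j\mid A_j],\qquad S=\sum_j\mu_j,\qquad \Psi=\sum_j\|\mu_j\|^2+\beta\langle S,RS\rangle .$$

**Lemma A.1.** *For a fixed labeling, the minimum of*
$$J=\sum_j\big\{\mathbb E|X_j-g_j|^2+\alpha\,\mathbb E|g_j-y|^2\big\}\tag{4}$$
*over $g_j\in\Pi_j\mathcal H$ and $y\in\mathcal H$ is $\sum_j\mathbb E|X_j|^2-\Psi/(1+\alpha)$. It is attained only at*
$$y=\frac{RS}{N},\qquad g_j=\frac{\mu_j+\alpha\Pi_jy}{1+\alpha}.\tag{5}$$

*Proof.* For fixed $y$, completing the square gives the stated $g_j$. With this choice,
$$(1+\alpha)\Big(\sum_j\mathbb E|X_j|^2-J\Big)=\sum_j\|\mu_j\|^2+2\alpha\langle S,y\rangle-\alpha N\langle y,(I+\alpha L)y\rangle .$$
The right side has the unique maximizer $y=RS/N$, where it equals $\Psi$. ∎

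A *realization* of a minimizer of (2) is a family $(X_j,g_j)_{j\le N}$, $y$, in which $(X_j,g_j)$ is an optimal coupling of $(P_j,G_j)$ and $(g_j,y)$ is an optimal coupling of $(G_j,H)$. One is obtained by drawing $y$, then each $g_j$ given $y$, then each $X_j$ given $g_j$. Let $A_j$ be the index of the atom $g_j$.

For any random variables, $J$ is at least the value of $F$ at their laws. A realization therefore minimizes $J$ among all families in which $X_j\sim P_j$ and each $g_j$ takes at most $k$ values. In particular $y=N^{-1}\sum_jg_j\in\mathcal H$, formula (5) holds, and the labeling maximizes $\Psi$ over all labelings. From now on we work with the labeling of a realization.

**Lemma A.2.** *Fix $i$. For each $j$, let $K_j$ be conditional expectation given some function $\phi_j(A_i)$. Then*
$$\sum_j\|K_j\mu_j\|^2+\beta\Big\|\sum_jK_j\mu_j\Big\|^2\le\Psi .$$

*Proof.* Redraw $X_j$ from its conditional law given $A_j$, conditionally independently of the other labels. Then $\mathbb E[X_j\mid\phi_j(A_i)]=K_j\mu_j$. Next, given $A_i$, draw $X_j'$ from the conditional law of $X_j$ given $\phi_j(A_i)$. Then $X_j'\sim P_j$ and $\mathbb E[X_j'\mid A_i]=K_j\mu_j$. The labeling $(X_j',A_i)_{j\le N}$ has $R=I$, so its value of $\Psi$ is the left side. The claim follows from maximality. ∎

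**Lemma A.3.** *If $\beta>1$ and $L\mu_j=0$ for all $j$, then the minimizer shares weights.*

*Proof.* Since $\ker L=\bigcap_i\Pi_i\mathcal H$, every $\mu_j$ is a function of $A_1$, and $RS=S$. By (5), so are $y=S/N$ and $g_j=(\mu_j+\alpha y)/(1+\alpha)$.

Fix $j$ and two values $a\ne b$ of $A_1$, and write $\Delta f=f(a)-f(b)$. Apply Lemma A.2 with $i=1$, with $K_l=\Pi_1$ for $l\ne j$, and with $K_j$ merging $a$ and $b$. For $z=\mu_j-K_j\mu_j$ it gives $(\beta-1)\|z\|^2\le2\beta\langle z,S\rangle$. For functions $f$ of $A_1$, the product $\langle z,f\rangle$ is a fixed positive multiple of $\Delta\mu_j\cdot\Delta f$. Hence
$$(\beta-1)|\Delta\mu_j|^2\le2\alpha\,\Delta\mu_j\cdot\Delta y .$$
If $\Delta y=0$, this forces $\Delta\mu_j=0$, so $\Delta g_j=0$. If $\Delta g_j=0$, then $\Delta\mu_j=-\alpha\Delta y$, and the inequality forces $\Delta y=0$.

Thus $y$ and $g_j$ generate the same partition, which has at most $k$ cells. Their coupling is optimal by construction. ∎

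The next lemma is known from the theory of random spanning forests (Avena and Gaudillière, 2018; Pilavcı et al., 2020, Proposition 2). We include a short proof.

**Lemma A.4.** *Let $A$ take finitely many values, and let $\Gamma$ be a self-adjoint Markov operator on functions of $A$. Then $(I+\beta(I-\Gamma))^{-1}$ is a convex combination of conditional expectations given functions of $A$.*

*Proof.* It suffices to consider real functions. The quadratic form of $I+\beta(I-\Gamma)$ is
$$q(f)=\|f\|^2+\sum_{a<b}c_{ab}(f(a)-f(b))^2,\qquad c_{ab}\ge0 .$$
For a subspace $E$, put $q^*_E(h)=\max_{f\in E}\{2\langle h,f\rangle-q(f)\}$. When $E$ is the whole space, this is the form of the inverse operator.

Separate one term of the sum, writing $q=\tilde q+c\,\ell^2$ with $\ell(f)=f(a)-f(b)$. Take a $\tilde q$-orthonormal basis $e_1,e_2,\dots$ of $E$ with $e_2,e_3,\ldots\in\ker\ell$, and let $s=1/(1+c\,\ell(e_1)^2)$. Then
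$$q_E^*(h)=s\langle h,e_1\rangle^2+\sum_{r\ge2}\langle h,e_r\rangle^2=s\,\tilde q^{\,*}_E(h)+(1-s)\,\tilde q^{\,*}_{E\cap\ker\ell}(h).$$
Removing all terms in this way leaves a convex combination of orthogonal projections onto subspaces defined by equations $f(a)=f(b)$. These projections are conditional expectations. ∎

**Lemma A.5.** *For each $i$, the operator*
$$\kappa_i=\frac{\Pi_i+\beta\,\Pi_iR\Pi_i}{1+\beta}$$
*is a convex combination of conditional expectations given functions of $A_i$. With $B_i=\sum_{l\ne i}Q_l$, it satisfies*
$$\kappa_i-\Pi_iR=\eta\,\Pi_iRB_i.\tag{6}$$

*Proof.* Let $R_i=(I+\eta B_i)^{-1}$. Since $I+\eta B_i=(1+\eta(N-1))I-\eta\sum_{l\ne i}\Pi_l$, the Neumann series shows that $R_i$ preserves positivity. It also fixes constants and is self-adjoint. So $\Gamma=\Pi_iR_i\Pi_i$ is a self-adjoint Markov operator on $\Pi_i\mathcal H$.

From $R^{-1}=(1+\beta)R_i^{-1}-\beta\Pi_i$ we get $R_i=(1+\beta)R-\beta R_i\Pi_iR$. With $Z=\Pi_iR\Pi_i$, this gives $\Gamma=(1+\beta)Z-\beta\Gamma Z$. Therefore
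$$(I+\beta(I-\Gamma))(I+\beta Z)=(1+\beta)I\quad\text{on }\Pi_i\mathcal H,$$
and Lemma A.4 proves the first claim. For (6), note that
$$(1+\beta)(\kappa_i-\Pi_iR)=\Pi_i(I-R)-\beta\Pi_iRQ_i,\qquad I-R=\beta R(B_i+Q_i).\qquad∎$$

## Appendix B. Proofs of theorems

Define
$$\mathcal E=\sum_j\langle\mu_j,(I-R)\mu_j\rangle,\qquad V=\frac1N\sum_i\kappa_i-TR,\qquad c=\frac\beta N-1-\frac1\alpha .$$
We have $\mathcal E\ge0$, with equality exactly when all $L\mu_j=0$. The operator $V$ is self-adjoint, and $c>0$ exactly when $\alpha>\alpha_N$.

**Lemma B.1.** *At a minimizer,*
$$c\,\mathcal E+\sum_j\langle\mu_j,V\mu_j\rangle+\beta\langle S,(V-LR)S\rangle\le0.\tag{7}$$

*Proof.* Fix $i$. By Lemma A.5 there is a random conditional expectation $K$, given a function of $A_i$, whose mean is $\kappa_i$. Apply Lemma A.2 with $K_i=\Pi_i$ and $K_j=K$ for $j\ne i$. Then $\sum_jK_j\mu_j=KS+(I-K)\mu_i$. Since $K$ is an orthogonal projection,
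$$\sum_j\langle\mu_j,K\mu_j\rangle+\beta\langle S,KS\rangle+(1+\beta)\langle\mu_i,(I-K)\mu_i\rangle\le\Psi .$$
The left side is affine in $K$, so we may replace $K$ by $\kappa_i$. Its last term then becomes $\beta\langle\mu_i,(I-R)\mu_i\rangle$. Averaging over $i$ and writing $\bar\kappa=N^{-1}\sum_i\kappa_i$, we get
$$\frac\beta N\mathcal E+\sum_j\langle\mu_j,(\bar\kappa-I)\mu_j\rangle+\beta\langle S,(\bar\kappa-R)S\rangle\le0 .$$
Now substitute $\bar\kappa-R=V-LR$ and $\bar\kappa-I=V-(1+1/\alpha)(I-R)$. ∎

**Lemma B.2.** *Let $\rho=(N-1)\eta$. Then $V\succeq\rho\,TLR\succeq0$, and*
$$\mathcal E\ge\frac{1+\beta}N\big\langle S,(I-R)^2(I+\beta T)^{-1}S\big\rangle.\tag{8}$$

*Proof.* Convexity of $f\mapsto\langle f,Rf\rangle$ gives $N^{-1}\sum_i\Pi_iR\Pi_i\succeq TRT$. Hence
$$(1+\beta)V\succeq TR\big[(I+\alpha L)+\beta T-(1+\beta)I\big]=(\alpha-\beta)TLR,$$
which is the first claim.

For the second, let $r_i=(I-R)\mu_i=\alpha LR\mu_i$. Since $Q_i\mu_i=0$, we have $Q_iR\mu_i=-Q_ir_i$. Thus
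$$\langle\mu_i,r_i\rangle=\|r_i\|^2+\beta\sum_l\|Q_lR\mu_i\|^2\ge\|\Pi_ir_i\|^2+(1+\beta)\|Q_ir_i\|^2 .$$
For any $z\in\mathcal H$, it follows that
$$2\langle r_i,z\rangle\le\langle\mu_i,r_i\rangle+\|\Pi_iz\|^2+\frac{\|Q_iz\|^2}{1+\beta}.$$
Summing over $i$ gives
$$2\langle(I-R)S,z\rangle\le\mathcal E+\frac N{1+\beta}\langle z,(I+\beta T)z\rangle .$$
Optimizing over $z$ yields (8). ∎

**PROOF OF THEOREM 3.1.** In every case $\beta>1$. By Lemma A.3 it suffices to show that all $L\mu_j=0$. For $N=1$ we have $L=0$. The following three cases cover the rest, since $\alpha_2<8$.

**Case 1: $N\ge3$ and $\beta\ge N+2$.** We claim that for $t\in[0,1]$ and $u=1-t$,
$$(1-\rho t)(1+\beta t)\le\frac{7(1+\beta)}{4N}\cdot\frac{\alpha u}{1+\alpha u}.\tag{9}$$
This is clear if $\rho t\ge1$. Otherwise, $\rho\ge5/3$ and $\alpha\ge15$ give $u\ge2/5$ and $\alpha u\ge6$. The right side is then at least $\frac{3(1+\beta)}{2N}\ge\frac{1+\beta}{N-1}$. Also $1+\beta t\le\frac{1+\beta}{N-1}(1+\rho t)$, so the left side is at most $\frac{1+\beta}{N-1}(1-\rho^2t^2)$. This proves (9).

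On the eigenspace of $T$ with eigenvalue $t$, the operator $I-R$ equals $\alpha u/(1+\alpha u)$. So (9) and (8) give
$$\beta\langle S,(I-\rho T)LRS\rangle=\frac1N\langle S,(I-\rho T)(I-R)S\rangle\le\frac7{4N}\mathcal E .$$
Together with (7) and $V\succeq\rho TLR\succeq0$, this shows that $\big(c-\frac7{4N}\big)\mathcal E\le0$. But
$$c=\frac{\beta-N-1/\beta}N\ge\frac9{5N}>\frac7{4N}.$$
Hence $\mathcal E=0$.

**Case 2: $N=2$ and $\alpha>\alpha_2$.** By (6),
$$V=\tfrac\eta2(\Pi_1RQ_2+\Pi_2RQ_1).$$
Since $Q_1\mu_1=0$ and $Q_2\mu_1=2L\mu_1$, we have $V\mu_1=\eta\,\Pi_1RL\mu_1$, and symmetrically for $\mu_2$. Therefore
$$(1+\beta)\langle\mu_j,V\mu_j\rangle=\beta\langle\mu_j,LR\mu_j\rangle\qquad(j=1,2).$$
Formula (6) also gives $\kappa_1\mu_2=\Pi_1R\mu_2$. Using $\Pi_1-\kappa_1=\eta\,\Pi_1(I-R)\Pi_1$, we find
$$\alpha\langle V\mu_1,\mu_2\rangle=\eta\langle\mu_1,(I-R)\Pi_1\mu_2\rangle=\langle\mu_1,(\Pi_1-\kappa_1)\mu_2\rangle=\langle\mu_1,(I-R)\mu_2\rangle .$$
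That is, $\langle\mu_1,V\mu_2\rangle=\langle\mu_1,LR\mu_2\rangle$. Expanding $S=\mu_1+\mu_2$ now gives
$$\sum_j\langle\mu_j,V\mu_j\rangle+\beta\langle S,VS\rangle=\beta\langle S,LRS\rangle .$$
Thus (7) reads $c\,\mathcal E\le0$, and $\mathcal E=0$.

**Case 3: $d=1$ and $\alpha>\alpha_N$.** Use the realization by quantile functions on $(0,1)$. The level sets of each $A_j$ are then intervals. Let $\mathcal C$ be the cone of nondecreasing functions in $\mathcal H$. It contains every $\mu_j$. It is preserved by every $\Pi_j$, and hence by
$$R=\frac1{1+\alpha}\sum_{r\ge0}\Big(\frac\alpha{1+\alpha}\Big)^rT^r .$$
For $f,g\in\mathcal C$, Chebyshev's covariance inequality on each level set of $A_j$ gives $\langle f,Q_jg\rangle\ge0$. So $\langle f,Lg\rangle\ge0$.

The functions $S-\mu_j$, $RS$ and $NTS-S=\sum_j\Pi_j(S-\mu_j)$ all belong to $\mathcal C$. Consequently
$$\sum_j\langle\mu_j,L\mu_j\rangle\le\langle S,LS\rangle,\qquad N\langle TS,LRS\rangle\ge\langle S,LRS\rangle.\tag{10}$$
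Apply Lemma A.2 with all $K_j=\Pi_i$, and average over $i$. Using $T-R=LR(\alpha T-I)$ and (10), we obtain
$$\begin{aligned}0&\ge\beta\langle S,(T-R)S\rangle-\sum_j\langle\mu_j,L\mu_j\rangle\\&\ge\big\langle S,LR\,[\alpha(1+\beta)T-(1+\alpha+\beta)I]\,S\big\rangle\\&\ge(\beta^2-1-\alpha)\langle S,LRS\rangle .\end{aligned}$$
The condition $\alpha>\alpha_N$ says that $\beta^2>1+\alpha$. Hence $LS=0$, and (10) gives $L\mu_j=0$ for all $j$. ∎

**PROOF OF THEOREM 3.2.** We place the data on a line. Orthogonal projection onto that line strictly lowers $F$ unless all the measures already lie on it, so we may assume $d=1$. Minimizers exist by compactness, after projecting onto the convex hull of the data.

Let $D=N(k-1)$, and let $\varepsilon$ be the reciprocal of a large integer. On $(0,1)$ define
$$\varphi_s=\varepsilon^{-s/2}\,\mathbf 1_{(1-\varepsilon^s,\,1)},\qquad 0\le s\le D .$$
Then $\int\varphi_s\varphi_t=\varepsilon^{|s-t|/2}$, so the Gram matrix tends to the identity as $\varepsilon\to0$.

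Distribute the indices $1,\dots,D$ among the groups, $k-1$ to each. Put $x_{js}=1$ if group $j$ owns $s$, and $x_{js}=0$ otherwise. Let $P_j$ be the law of the nondecreasing function $X_j=\sum_sx_{js}\varphi_s$. Its weights are rational, so it is an empirical measure.

Realize a minimizer by quantile functions $g_j$ and $y=N^{-1}\sum_jg_j$. Then $y$ has at most $D$ jumps, so $H$ has at most $D+1$ atoms. It remains to prove the reverse bound.

The points $1-\varepsilon^s$ cut $(0,1)$ into intervals on which all $X_j$ are constant. On each interval, replace $(g_1,\dots,g_N,y)$ by one of its values on that interval for which the integrand of (4) is least. This preserves monotonicity, creates no new values, and does not increase $J$. We may therefore assume that
$$g_j=\sum_sg_{js}\varphi_s,\qquad y=\sum_sy_s\varphi_s .$$
For $s\ge1$, let $r_s$ be the number of $j$ with $g_{js}\neq0$. Each $g_j$ has at most $k-1$ jumps, so $\sum_{s\ge1}r_s\le D$.

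Uniformly in the coefficients, $J=(1+o(1))J_0$, where
$$J_0=\sum_{s=0}^D\sum_j\big\{(x_{js}-g_{js})^2+\alpha(g_{js}-y_s)^2\big\}.$$
For $s\ge1$, the $s$-th term is at least $1-\gamma_{r_s}$, with $\gamma_r$ as in (3) and $\gamma_0=0$. Indeed, it is at least $1$ if the owner's coefficient vanishes. Otherwise the computation in Lemma A.1 applies with scalars $\Pi_j\in\{0,1\}$ and $L=1-r_s/N$. The value $1-\gamma_1$ is attained with only the owner's coefficient nonzero. This choice is feasible for all $s\ge1$ simultaneously, so
$$\min J\le(1+o(1))\,D(1-\gamma_1).\tag{11}$$

Next, $\gamma_r<r\gamma_1$ for $2\le r\le N$. For $r<N$ this follows from $(1+\alpha)\gamma_r<2$ and $(1+\alpha)\gamma_1>1$. For $r=N$ it reads $(1+\beta)(1+\alpha-\beta)<N(1+\alpha)$. This is equivalent to $\beta^2<1+\alpha$, which is the hypothesis $\alpha<\alpha_N$.

If the $r_s$ are not all $1$, then some $r_s\ge2$ or $\sum_sr_s<D$. In either case $\sum_s\gamma_{r_s}\le D\gamma_1-c_0$ for some $c_0>0$ independent of $\varepsilon$. This contradicts (11) for small $\varepsilon$. So every $r_s=1$, and $y_s=N^{-1}\sum_jg_{js}\ne0$ for every $s\ge1$. Thus $y$ takes $D+1$ values. ∎

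**PROOF OF THEOREM 4.1.** Consider any sequence of instances and minimizers, with $N$ arbitrary and $\varepsilon=\max_jW_2(P_j,P)\to0$. It suffices to show that weights are eventually shared along a subsequence. All $o(1)$ terms below are uniform in $N$ and in the group indices.

*Step 1: all local measures approach one quantizer.* Let $v=\min_{G\in\mathcal O_k}W_2(G,P)$, and let $F_j$ be the $j$-th term of (2). Setting all the measures equal to an optimal quantizer of $P$ shows that $F\le N(v+\varepsilon)^2$. So $F_l\le(v+\varepsilon)^2$ for some $l$. Replacing any $G_j$ by $G_l$ cannot lower $F$, and hence $F_j\le(v+3\varepsilon)^2$ for all $j$. Since $W_2(G_j,P_j)\ge v-\varepsilon$, we get
$$W_2(G_j,H)=o(1),\qquad W_2(G_j,P)=v+o(1).$$

Along a subsequence, therefore, all $G_j$ converge uniformly to one optimal quantizer $\sum_{a=1}^kw_a\delta_{\theta_a}$, with distinct atoms and positive weights. We can number the atoms so that $G_j=\sum_aw_{ja}\delta_{\theta_{ja}}$, with $w_{ja}\to w_a$ and $\theta_{ja}\to\theta_a$.

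Take a realization with $g_j=\theta_{jA_j}$ in which $X_j$ is conditionally independent of the other labels given $A_j$. By (5),
$$\|\mu_j-g_j\|=\alpha\|\Pi_j(g_j-y)\|\le\alpha W_2(G_j,H).$$
Hence $\mu_j(a)\to\theta_a$ as well.

*Step 2: a common label lowers the penalty.* Put
$$d_{jl}=\mathbb E|\theta_{A_j}-\theta_{A_l}|^2,\qquad D=\frac1N\sum_{j,l}d_{jl}.$$
Then $\mathbb P(A_j\ne A_l)\le Cd_{jl}$, where $C$ depends only on the $\theta_a$. If $D=0$, all labels agree. The points $N^{-1}\sum_j\theta_{ja}$ are eventually distinct, so weights are shared. Suppose then that $D>0$.

For each $i$, consider the competitor given by the laws of $\theta_{1A_i},\dots,\theta_{NA_i}$ and of their average. The original penalty is $\frac\beta2\sum_{j,l}\mathbb E|\theta_{jA_j}-\theta_{lA_l}|^2$. The new penalty is at most $\frac\beta2\sum_{j,l}\mathbb E|\theta_{jA_i}-\theta_{lA_i}|^2$. The two integrands agree on $\{A_i=A_j=A_l\}$, so
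$$\mathbb E|\theta_{jA_i}-\theta_{lA_i}|^2-\mathbb E|\theta_{jA_j}-\theta_{lA_l}|^2=-d_{jl}+o(1)(d_{ij}+d_{il}).$$
On average over $i$, the penalty decreases by at least $(\alpha/2-o(1))D$.

*Step 3: case (i).* The term $W_2^2(G_j,P_j)$ increases by at most
$$\mathbb E\big[|\mu_j-\theta_{jA_i}|^2-|\mu_j-\theta_{jA_j}|^2\big]=(1+o(1))\,d_{ij}.$$
Summing over $j$ and averaging over $i$ gives $(1+o(1))D$. If $\alpha>2$, some competitor is eventually strictly better, which is a contradiction.

*Step 4: case (ii).* For $u$ in the simplex, define
$$\psi_j(u)=W_2^2\Big(P_j,\sum_au_a\delta_{\theta_{ja}}\Big),\qquad\psi(u)=W_2^2\Big(P,\sum_au_a\delta_{\theta_a}\Big).$$
These functions are convex, $\psi_j\to\psi$ uniformly, and $\psi$ is minimized at $w$. We claim that
$$\psi(u)-\psi(w)=o(|u-w|)\quad\text{as }u\to w.\tag{12}$$

An optimal plan from $P$ to an optimal quantizer sends points to nearest atoms. Let $\Sigma_a$ be the support of the part of $P$ sent to $\theta_a$. These nonempty closed sets cover the connected support of $P$. So the graph joining $a$ and $b$ when $\Sigma_a\cap\Sigma_b\ne\emptyset$ is connected.

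A point of $\Sigma_a\cap\Sigma_b$ is equidistant from $\theta_a$ and $\theta_b$. Redirecting mass $t$ near this point from either atom to the other therefore costs $o(t)$. Thus the directional derivative of $\psi$ at $w$ is nonpositive along $\pm(e_a-e_b)$ for every edge, where the $e_a$ are the coordinate vectors. By sublinearity it is nonpositive in every direction tangent to the simplex, and by minimality it is zero. For a convex function at a relative interior point, this implies (12).

Let $w_j=(w_{ja})_a$. If $w_i\ne w_j$, let $e$ be the unit vector along $w_i-w_j$. For fixed small $r>0$, convexity eventually gives
$$\frac{\psi_j(w_i)-\psi_j(w_j)}{|w_i-w_j|}\le\frac{\psi_j(w_j+re)-\psi_j(w_j)}r\le\sup_{|u-w|=r}\frac{\psi(u)-\psi(w)}r+o(1).$$
Letting $r\to0$ and using (12), we get
$$\psi_j(w_i)-\psi_j(w_j)\le o(1)\,|w_i-w_j|\le o(1)\,d_{ij}.$$
The left side is exactly the increase of $W_2^2(G_j,P_j)$ under competitor $i$. The average total increase is thus at most $o(1)D$. With Step 2, this contradicts minimality for every $\alpha>0$.

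*Step 5: sharpness.* Let $\alpha<2$, $N=k=2$ and $P=\frac23\delta_0+\frac13\delta_1$. Let $P_1$ and $P_2$ put masses $t_1=\frac13-s$ and $t_2=\frac13+s$ at $1$, and the rest at $0$. Taking $G_j=P_j$ and $H$ their barycenter gives $F=\alpha s$.

By Step 1, which holds for every $\alpha>0$, the atoms of an optimal $G_j$ tend to $0$ and $1$ as $s\to0$. Under weight sharing, $G_1$ and $G_2$ have the same mass $t$ near $1$, because optimal maps on the line are monotone. Then
$$F\ge(1-o(1))\big(|t-t_1|+|t-t_2|\big)\ge(2-o(1))s .$$
So for small $s$ no minimizer shares weights. ∎

**PROOF OF THEOREM 4.2.** Almost surely $W_2(P_j,P^j)\to0$ for every $j$, and we work on this event. Let $v_j=\min_{G\in\mathcal O_k}W_2(G,P^j)$. Choose one optimal quantizer for each distinct law, and use it both as a global mean and as the local measure of the corresponding groups. This shows that the value of (1) is at most $\sum_jv_j^2+o(1)$.

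Every $G_j\in\mathcal O_k$ satisfies $W_2^2(G_j,P_j)\ge v_j^2-o(1)$. Along any sequence of minimizers, therefore, $W_2(G_j,P^j)\to v_j$, and the distance from $G_j$ to its global mean tends to zero.

If two groups with different laws lay in the same global cluster infinitely often, a subsequence of their local measures would converge to a common optimal quantizer. This is excluded by assumption. So eventually each global cluster contains groups from a single law, and Theorem 4.1 applies to it. ∎
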